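\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NLP}{\mathrm{NLP}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Tightening the constraints makes penalty, barrier and augmented Lagrangian methods attain the strong second-order necessary condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Penalty, barrier and augmented Lagrangian methods can converge to points that violate the strong second-order necessary condition (SSONC), even when every iterate is a local minimizer of its subproblem. We show that one modification repairs all of them: the inequality constraints are tightened by vanishing amounts, following a fixed schedule that depends only on their number. For analytic or semialgebraic data, every feasible limit then satisfies SSONC, provided that the constant rank constraint qualification holds there or the multiplier is unique. The subproblem solver is arbitrary and needs only an eigenvalue test. The result rests on a sequential optimality condition that holds at every local minimizer and is equivalent to SSONC for such problems. Under the Mangasarian--Fromovitz condition alone, no repair of this kind is possible: a single polynomial problem has a saddle point that is a limit of local minimizers for every smooth penalty or barrier family.
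\end{abstract}

\section{Introduction}

Penalty, barrier and augmented Lagrangian methods solve a nonlinear programming problem through a sequence of unconstrained subproblems. Suppose that each subproblem is solved to second-order stationarity and that a suitable constraint qualification (CQ) holds at the limit. Then the Hessian of the Lagrangian is positive semidefinite on the subspace tangent to all active constraints. This is the weak second-order condition. The strong second-order necessary condition (SSONC) asks for nonnegative curvature on the whole critical cone. The two differ when strict complementarity fails, and the weak one may then accept a strict global maximizer.

Whether such methods can attain SSONC is an old question, and the evidence has been negative. Gould and Toint~\cite{GT} found strict local minimizers of barrier functions that converge to a point violating SSONC, in a bound-constrained quadratic program. Andreani and Secchin~\cite{AS} showed the same failure for an augmented Lagrangian method. Methods that do control curvature on a cone put the difficulty into the subproblem. They require a second-order condition on a cone there~\cite{FHS}, or they minimize a nonconvex model globally~\cite{CGT,NR}. These tasks are NP-hard in general~\cite{MK}; see~\cite{KPP} for recent hardness results. Recent work also obtains the weak condition at augmented Lagrangian limits under milder rank assumptions~\cite{DR}, and uses random steps to avoid saddle points without strict complementarity in sparse optimization~\cite{SP}.

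The same question drives the study of sequential optimality conditions, which began with the approximate Karush--Kuhn--Tucker (AKKT) conditions~\cite{AHM}. The second-order version AKKT2 is due to Andreani, Haeser, Ramos and Silva~\cite{AHRS}. Fischer, Haeser and Silveira~\cite{FHS} proposed a strong variant, $\tilde C$-SAKKT2. Li, Yamakawa, Fukuda and Yamashita~\cite{LYFY} asked for a condition that is both genuine, meaning necessary without any CQ, and tight. They introduced $\tilde S$-SAKKT2, proved that it is genuine, and generated it with a quartic penalty. As conditions on the limit point, however, all three are equivalent (Proposition~\ref{prop:collapse}). Thus none of them implies SSONC.

We answer the question by replacing $g(x)\le0$ at iteration $k$ with
\[
g(x)+t_k\beta^k\le0 .
\]
Here $t_k\searrow0$, and $\{\beta^k\}\subset[0,1]^m$ is a fixed schedule. The subproblems are solved to accuracy $o(t_k^2)$ in the usual weak sense. Our contributions are as follows.
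\begin{itemize}
\item We define a sequential condition, T-SAKKT2, which holds at every local minimizer. For analytic data it is equivalent to SSONC under a rank assumption that covers the constant rank CQ and uniqueness of the multiplier (Theorem~\ref{thm:main}).
\item Under this assumption, the tightened penalty, augmented Lagrangian and barrier methods cannot converge to a feasible point that violates SSONC, whichever second-order points of the subproblems are selected (Theorems~\ref{thm:general}--\ref{thm:barrier}). No copositivity test, descent property or randomness is used.
\item The exponent $2$ in the accuracy is sharp, and analyticity cannot be relaxed to $C^\infty$ smoothness. Without the rank assumption, every smooth penalty or barrier family fails on one fixed problem (Theorem~\ref{thm:negative}).
\end{itemize}

The mechanism is visible in a quadratic program. Let $b\ge0$, and let $x=b+z$ be a KKT point of $\min\{\frac12x^\top Qx\mid x\ge b\}$ that satisfies the weak condition. Its multiplier is $\omega=Qx\ge0$. Since $z$ vanishes on the active indices,
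\begin{equation}\label{eq:toy}
b^\top Qb=\omega^\top b+z^\top Qz\ge0 .
\end{equation}
So the mere existence of a weak second-order point of the tightened problem certifies nonnegative curvature along $b$. For nonlinear problems a Taylor expansion does not reproduce this argument, because the iterates may be much farther than $t_k$ from their limit. We instead differentiate the approximate KKT system with respect to $b$, as in classical sensitivity analysis~\cite{Fiacco}, and use subanalytic geometry in place of the implicit function theorem. Analyticity was used earlier in the theory of sequential conditions, to obtain complementarity~\cite{AMS}. Generic perturbations of the right-hand side are also classical~\cite{SR}, but they do not give our result (Example~\ref{ex:sharp}(iii)).

Section~2 recalls the existing conditions. Section~3 introduces T-SAKKT2 and proves the equivalence with SSONC. Section~4 treats the algorithms and the impossibility result, and Section~5 concludes.

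\section{Existing optimality conditions}

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb I$ for the identity matrix, $c'(x)$ for the Jacobian of a map $c$, and $B^\dagger$ for the pseudoinverse of a matrix $B$. The support of a vector is the set of indices of its nonzero entries. We consider
\begin{equation}\label{NLP}
\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le0, \tag{NLP}
\end{equation}
where $f\colon\R^n\to\R$, $h\colon\R^n\to\R^p$ and $g\colon\R^n\to\R^m$ are twice continuously differentiable. The feasible set $\F$ is assumed to be nonempty. For $\lambda=(\mu,\omega)\in\R^p\times\R^m_+$, the Lagrangian is $L(x,\lambda):=f(x)+\mu^\top h(x)+\omega^\top g(x)$.

Let $\bar x\in\F$ and $A(\bar x):=\{i\mid g_i(\bar x)=0\}$. We call $\lambda$ a \emph{multiplier} at $\bar x$ if $\nabla_xL(\bar x,\lambda)=0$ and $\omega$ is supported in $A(\bar x)$. We let $A_+(\bar x)$ be the set of indices $i$ such that $\omega_i>0$ for some multiplier. The critical cone is
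\[
C(\bar x):=\{d\mid \nabla f(\bar x)^\top d\le0,\ h'(\bar x)d=0,\ \nabla g_i(\bar x)^\top d\le0\text{ for }i\in A(\bar x)\}.
\]

\begin{definition}
A point $\bar x\in\F$ satisfies SSONC if it has a multiplier, and $d^\top\nabla^2_{xx}L(\bar x,\lambda)d\ge0$ for every multiplier $\lambda$ and every $d\in C(\bar x)$.
\end{definition}

The constant rank CQ (CRCQ), in the form used in~\cite{LYFY}, holds at $\bar x$ if the Jacobian of $(h,g_I)$ has constant rank near $\bar x$ for each $I\subseteq A(\bar x)$. The Mangasarian--Fromovitz CQ (MFCQ) holds if no nonzero $(\mu,\omega)$, with $\omega\ge0$ supported in $A(\bar x)$, satisfies $h'(\bar x)^\top\mu+g'(\bar x)^\top\omega=0$.

\begin{assumption}\label{ass:rank}
One of the following holds at $\bar x\in\F$:
\begin{enumerate}
\item[(a)] CRCQ;
\item[(b)] MFCQ, and the Jacobian of $(h,g_{A_+(\bar x)})$ has constant rank near $\bar x$.
\end{enumerate}
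\end{assumption}

This covers the classical situations in which local minimizers satisfy SSONC. Case~(a) includes affine constraints and linearly independent active gradients~\cite{AES}. Case~(b) holds whenever the multiplier exists and is unique~\cite{Kyp}; its rank condition appears in~\cite{ML}.

\begin{definition}[\cite{AHRS,FHS,LYFY}]\label{def:akkt2}
Suppose that there are $x^k\to\bar x$, $\lambda^k=(\mu^k,\omega^k)\in\R^p\times\R^m_+$ and $\eps_k\searrow0$ such that the vectors
\[
\nabla_xL(x^k,\lambda^k),\quad h(x^k),\quad\max\{0,g(x^k)\},\quad\min\{\omega^k,-g(x^k)\}
\]
have norm at most $\eps_k$, and $d^\top\nabla^2_{xx}L(x^k,\lambda^k)d\ge-\eps_k\|d\|^2$ for all $d\in D_k$. Here $D_k$ is defined by $h'(x^k)d=0$, by $\nabla g_i(x^k)^\top d=0$ for $i\in A(\bar x)$ with $\omega_i^k>0$, and by a rule for the remaining $i\in A(\bar x)$. The point $\bar x$ satisfies
\begin{itemize}
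\item AKKT2 if the rule is $\nabla g_i(x^k)^\top d=0$;
\item $\tilde C$-SAKKT2 if the rule is $\nabla g_i(x^k)^\top d\le0$;
\item $\tilde S$-SAKKT2 if these indices impose no restriction.
\end{itemize}
\end{definition}

\begin{proposition}[\cite{AHRS}; see also {\cite[Theorem 3.4]{LYFY}}]\label{prop:akkt2}
Every local minimizer of \eqref{NLP} satisfies AKKT2.
\end{proposition}

The three rules differ for a given sequence, as \cite[Example 3.3]{LYFY} shows. They nevertheless select the same points.

\begin{proposition}\label{prop:collapse}
AKKT2, $\tilde C$-SAKKT2 and $\tilde S$-SAKKT2 are equivalent.
\end{proposition}

\begin{proof}
The three sets $D_k$ are nested, so it suffices to show that AKKT2 implies $\tilde S$-SAKKT2. Add $\eps_k$ to $\omega^k_i$ for every $i\in A(\bar x)$. This changes the residuals and the Hessian by $O(\eps_k)$. Now $\omega_i^k>0$ for all $i\in A(\bar x)$, so all three sets equal the AKKT2 subspace.
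\end{proof}

\begin{example}\label{ex:max}
Minimize $-x^2$ subject to $-x\le0$. The global maximizer $\bar x=0$ satisfies $\tilde S$-SAKKT2, with $x^k=0$ and $\omega^k=1/k$. The quartic penalty $-x^2+\frac\rho4\max\{0,-x\}^4$ of~\cite{LYFY} has strict local minimizers $-\sqrt{2/\rho}$, which converge to $\bar x$.
\end{example}

\section{Strong second-order sequential optimality conditions}

For $b\in\R^m_+$, let $\NLP(b)$ be \eqref{NLP} with the inequality constraints $g(x)+b\le0$. Its feasible set $\F(b)$ is contained in $\F$. We use the usual stopping test of a second-order method.

\begin{definition}\label{def:point}
Let $\eps>0$ and $I:=\{i\mid g_i(x)+b_i\ge-\eps\}$. We call $x$ an \emph{$\eps$-point} of $\NLP(b)$ if there is $\lambda=(\mu,\omega)\in\R^p\times\R^m_+$, with $\omega$ supported in $I$, such that
\begin{gather}
\|\nabla_xL(x,\lambda)\|\le\eps,\qquad\|h(x)\|\le\eps,\qquad g_i(x)+b_i\le\eps\ \text{ for all }i,\label{eq:first}\\
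z^\top\nabla^2_{xx}L(x,\lambda)z\ge-\eps\|z\|^2\quad\text{whenever }h'(x)z=0\text{ and }g_I'(x)z=0.\label{eq:second}
\end{gather}
\end{definition}

An $\eps$-point is also an $\eps'$-point for every $\eps'\ge\eps$, with the same $\lambda$. Moreover, AKKT2 holds at $\bar x$ if and only if $\bar x$ is a limit of $\eps_k$-points of $\NLP(0)$ with $\eps_k\to0$. Indeed, such points eventually have $I\subseteq A(\bar x)$. Conversely, in an AKKT2 sequence the entries $\omega_i^k$ with $i\notin A(\bar x)$ tend to zero and can be deleted, and $\eps_k$ can be enlarged so that $I=A(\bar x)$.

We say that $\beta\in\R^m_+$ is \emph{admissible} at $\bar x\in\F$ if $\bar x$ is a limit of feasible points at which $g_i<0$ for all $i$ in the support of $\beta$. In that case the distance from $\bar x$ to $\F(b)$ tends to zero as $b\to0$ with the same support as $\beta$. The zero vector is always admissible, and under MFCQ every $\beta$ is.

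\begin{definition}\label{def:T}
A point $\bar x\in\F$ satisfies the \emph{tightened strong AKKT2} (T-SAKKT2) conditions if the following holds for the objective $f+\sigma\|\cdot-\bar x\|^3$, for some $\sigma\ge0$. For every admissible $\beta$ there are sequences
\[
x^k\to\bar x,\qquad t_k\searrow0,\qquad\eps_k=o(t_k^2),\qquad\beta^k\to\beta,
\]
such that $\beta^k\ge0$ has the same support as $\beta$ and $x^k$ is an $\eps_k$-point of $\NLP(t_k\beta^k)$.
\end{definition}

The cubic term does not change the gradient or the Hessian at $\bar x$, and our algorithms will give $\sigma=0$. Taking $\beta=0$ shows that T-SAKKT2 implies AKKT2, and hence $\tilde S$-SAKKT2. We first check that the new condition is genuine.

\begin{theorem}\label{thm:necessity}
Every local minimizer of \eqref{NLP} satisfies T-SAKKT2.
\end{theorem}

\begin{proof}
Let $\bar x$ minimize $f$ on $\F\cap\mathbb B$, where $\mathbb B$ is a closed ball centered at $\bar x$, and put $\tilde f:=f+\|\cdot-\bar x\|^3$. Let $\beta$ be admissible. For large $k$, let $y^k$ minimize $\tilde f$ on $\F(\beta/k)\cap\mathbb B$. Admissibility gives $\limsup\tilde f(y^k)\le f(\bar x)$. Since $y^k\in\F\cap\mathbb B$, we have $\|y^k-\bar x\|^3\le\tilde f(y^k)-f(\bar x)$, so $y^k\to\bar x$. Thus $y^k$ is eventually a local minimizer of $\NLP(\beta/k)$ with objective $\tilde f$. By Proposition~\ref{prop:akkt2}, this problem has a $k^{-3}$-point $x^k$ with $\|x^k-y^k\|\le1/k$.
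\end{proof}

If $\bar x$ is a strict local minimizer, the same proof works with $\sigma=0$, because every accumulation point of $\{y^k\}$ is then $\bar x$.

\subsection{Equivalence with SSONC}

Throughout, subanalytic means globally subanalytic. The data are \emph{subanalytic at $\bar x$} if the restrictions of $f,h,g$ to some closed ball centered at $\bar x$ are subanalytic. Analytic data and semialgebraic data have this property. Our main result is the following.

\begin{theorem}\label{thm:main}
Suppose that the data are subanalytic at $\bar x\in\F$ and that Assumption~\ref{ass:rank} holds. If $\bar x$ satisfies T-SAKKT2, then it satisfies SSONC. The converse holds if the Hessians of the data are Lipschitz continuous near $\bar x$.
\end{theorem}

We use the following standard facts~\cite{vdDM}. Subanalytic sets are closed under Boolean operations and projections, and they have finitely many connected components. A nowhere dense subanalytic set has measure zero. A subanalytic family of nonempty sets has a subanalytic selection. We also need Paw{\l}ucki's Puiseux theorem with parameters~\cite{Paw}. Combined with analytic cell decomposition, it reads as follows.

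\begin{proposition}\label{prop:puiseux}
Let $\Delta$ be a relatively open simplex, and let $F\colon(0,1)\times\Delta\to\R^\ell$ be bounded and subanalytic. There are an integer $N\ge1$ and a subanalytic set $\Sigma$, closed and nowhere dense in $\Delta$, with the following property. For each $\beta_0\in\Delta\setminus\Sigma$, the map $(\tau,\beta)\mapsto F(\tau^N,\beta)$ extends analytically to a neighborhood of $(0,\beta_0)$.
\end{proposition}

The next two lemmas collect standard consequences of the rank assumptions.

\begin{lemma}\label{lem:rank}
Let $c$ be a $C^2$ map with $c(\bar x)=0$ whose Jacobian has constant rank near $\bar x$. Then the following hold for $x$ near $\bar x$.
\begin{enumerate}
\item[(i)] For each $z\in\ker c'(x)$ there is a $C^2$ curve $\xi$ with $\xi(0)=x$ and $\xi'(0)=z$ on which $c$ is constant.
\item[(ii)] If $\nu^\top c'(\bar x)=0$, then $\nu^\top c(x)=o(\|c(x)\|)$ as $x\to\bar x$.
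\item[(iii)] The matrices $c'(x)^\dagger$ are uniformly bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
By the rank theorem, the level sets of $c$ near $\bar x$ are $C^2$ manifolds with tangent spaces $\ker c'(x)$. Also, the image of a small neighborhood of $\bar x$ is a manifold whose tangent space at $0$ is the range of $c'(\bar x)$. This gives (i) and (ii). For (iii), the smallest nonzero singular value of $c'(x)$ is continuous near $\bar x$.
\end{proof}

\begin{lemma}\label{lem:bounded}
Under Assumption~\ref{ass:rank} there are $M,\eta>0$ with the following property. If $x$ is an $\eps$-point of $\NLP(b)$ and $\|x-\bar x\|,\|b\|,\eps\le\eta$, then $I\subseteq A(\bar x)$, and $\lambda$ in Definition~\ref{def:point} can be chosen with $\|\lambda\|\le M$.
\end{lemma}

\begin{proof}
The inclusion follows from continuity. Put $c:=(h,g_I)$ and regard $\lambda$ as indexed by the components of $c$. By \eqref{eq:first}, the vector $c'(x)^\top\lambda$ is bounded. Under MFCQ this bounds $\lambda$ when $\eta$ is small.

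Under CRCQ, choose $E$ such that $\{\nabla h_j(x)\}_{j\in E}$ is a basis of the span of the equality gradients for all $x$ near $\bar x$. Carath\'eodory's lemma gives $\tilde\lambda$ with $c'(x)^\top\tilde\lambda=c'(x)^\top\lambda$ and $\tilde\omega\ge0$, supported on $E$ and on a set $I'\subseteq I$, such that the corresponding gradients are linearly independent at $x$. By CRCQ they are independent at $\bar x$ too. There are finitely many such families, so $\tilde\lambda$ is uniformly bounded for small $\eta$.

It remains to check \eqref{eq:second} for $\tilde\lambda$. Put $\nu:=\lambda-\tilde\lambda$ and let $z\in\ker c'(x)$. Differentiate $\nu^\top c$ twice along the curve in Lemma~\ref{lem:rank}(i). Since $\nu^\top c'(x)=0$, we get $z^\top\nabla^2(\nu^\top c)(x)z=0$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that T-SAKKT2 holds. After adding the cubic term to $f$, we may assume $\sigma=0$. The sequence for $\beta=0$ and Lemma~\ref{lem:bounded} show that $\bar x$ has a multiplier. Put
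\[
A_+:=A_+(\bar x),\qquad J:=A(\bar x)\setminus A_+,\qquad c:=(h,g_{A_+}).
\]
In both cases of Assumption~\ref{ass:rank}, Lemma~\ref{lem:rank} applies to $c$.

\medskip\noindent\emph{Step 1: choice of a direction.}
Consider the linear program of minimizing $\nabla f(\bar x)^\top d$ subject to the linearized equality and active constraints. Its solution set is $C(\bar x)$, and its dual solutions are the multipliers. Hence $c'(\bar x)d=0$ on $C(\bar x)$. By strict complementarity in linear programming, there is a multiplier $\lambda^*$ with $\omega^*_i>0$ for all $i\in A_+$, and there is $d\in C(\bar x)$ such that
\[
\beta_i^*:=-\nabla g_i(\bar x)^\top d>0\quad\text{for all }i\in J.
\]
Directions with this property are dense in $C(\bar x)$, so it suffices to prove the inequality in SSONC for each of them. Fix one such $d$.

Let $\xi$ be the curve of Lemma~\ref{lem:rank}(i) with $\xi(0)=\bar x$ and $\xi'(0)=d$. For every multiplier $\lambda$ we have $L(\xi(s),\lambda)=f(\xi(s))$. Therefore
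\[
\gamma:=d^\top\nabla^2_{xx}L(\bar x,\lambda)d=(f\circ\xi)''(0)
\]
does not depend on $\lambda$. For small $s>0$ the point $\xi(s)$ is feasible and $g_J(\xi(s))<0$. So every nonnegative vector with support $J$ is admissible.

If $J=\emptyset$, take the sequence for $\beta=0$ and apply \eqref{eq:second} to $z=d-c'(x^k)^\dagger c'(x^k)d$, which tends to $d$. This gives $\gamma\ge0$. From now on we assume that $J\neq\emptyset$ and $\gamma<0$, and derive a contradiction. Let $\Delta:=\{\beta\in\R^J\mid\beta>0,\ \sum_i\beta_i=1\}$, and scale $d$ so that $\beta^*\in\Delta$. We write a shift with support $J$ as $b=t\beta$, with $t\in(0,1)$ and $\beta\in\Delta$.

\medskip\noindent\emph{Step 2: a differentiable family of $\eps$-points.}
Take $M,\eta$ from Lemma~\ref{lem:bounded}, with $\eta$ so small that the data are subanalytic on the ball of radius $\eta$. Let $\delta(b)$ be the infimum of those $\delta\in(0,\eta]$ for which $\NLP(b)$ has a $\delta t^2$-point within distance $\delta$ of $\bar x$, with $\|\lambda\|\le M$. Put $\delta(b):=\eta$ if there is no such $\delta$. This function is subanalytic, and T-SAKKT2 gives
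\begin{equation}\label{eq:liminf}
\liminf_{(t,\beta)\to(0,\beta_0)}\delta(t\beta)=0\quad\text{for every }\beta_0\in\Delta.
\end{equation}
Put $\eps(b):=(\delta(b)+t)t^2$. Where $\delta(b)+t\le\eta$, select subanalytically an $\eps(b)$-point $x=x(b)$ within distance $\delta(b)+t$ of $\bar x$, together with $\lambda=\lambda(b)$ of norm at most $M$. Elsewhere put $(x,\lambda):=(\bar x,0)$. Let $I=I(b)$ be the index set in Definition~\ref{def:point}, and put $r:=\nabla_xL(x,\lambda)$.

Apply Proposition~\ref{prop:puiseux} to $\delta$, $x$, $\lambda$, $f(x)$, $h(x)$, $g(x)$, $r$ and the indicator vector of $I$. For $\beta\notin\Sigma$ and small $t$, each of them is a convergent series $\sum_{j\ge0}a_j(\beta)t^{j/N}$, with coefficients analytic on $\Delta\setminus\Sigma$. All limits and estimates below refer to $t\searrow0$ and are locally uniform in $\beta\notin\Sigma$.

By \eqref{eq:liminf}, we have $\delta\to0$. Hence $x\to\bar x$ and $\eps=o(t^2)$. The set $I\subseteq A(\bar x)$ is constant near each point $(0,\beta)$, and $\lambda$ tends to a multiplier at $\bar x$, which may depend on $\beta$. By Definition~\ref{def:point},
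\begin{equation}\label{eq:small}
r=o(t^2),\qquad h(x)=o(t^2),\qquad g_i(x)+b_i=o(t^2)\quad(i\in I).
\end{equation}
Let $\partial$ denote the Jacobian with respect to $b\in\R^J$. The series can be differentiated termwise, and $\partial$ lowers each power of $t$ by one. In particular, $\partial x$ and $\partial\lambda$ are $O(1/t)$, and the derivative of any of these series that is $o(t^2)$ is $o(t)$.

We claim that also
\begin{equation}\label{eq:csmall}
c(x)=o(t^2).
\end{equation}
Let $\bar\lambda$ be the limit of $\lambda$ along one ray, and put $\nu:=\lambda^*-\bar\lambda$, indexed by the components of $c$. Lemma~\ref{lem:rank}(ii) gives $\nu^\top c(x)=o(\|c(x)\|)$. Since $b_i=0$ on $A_+$, the components $h(x)$ and $g_i(x)$ with $i\in A_+\cap I$ are $o(t^2)$. For $i\in A_+\setminus I$ we have $g_i(x)<0$ and $\nu_i=\omega_i^*>0$. Thus
\[
\sum_{i\in A_+\setminus I}\omega_i^*|g_i(x)|=o(t^2)+o(\|c(x)\|),
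\]
which proves \eqref{eq:csmall}.

\medskip\noindent\emph{Step 3: a differential form of \eqref{eq:toy}.}
Fix $\beta\notin\Sigma$. For $w\in\R^J$, let a dot denote the derivative in the direction $w$, so that $\dot x=(\partial x)w$. Define
\[
e:=d+c'(x)^\dagger c'(x)(\dot x-d),\qquad z:=\dot x-e.
\]
Then $c'(x)z=0$. By \eqref{eq:csmall} we have $c'(x)\dot x=o(t)\|w\|$, and also $c'(x)d\to0$. Hence $e=d+o(1)(1+\|w\|)$. We choose $w$ by the linear system
\[
\nabla g_i(x)^\top z=0\quad(i\in J\cap I),\qquad w_i=\beta_i^*\quad(i\in J\setminus I).
\]
For $i\in J\cap I$, \eqref{eq:small} gives $\nabla g_i(x)^\top\dot x=-w_i+o(t)\|w\|$. So the system has the form $(\mathbb I+o(1))w=\beta^*+o(1)$. It is solvable for small $t$, and its solution satisfies
\[
w\to\beta^*,\qquad e\to d,\qquad z=O(1/t).
\]
Put $H:=\nabla^2_{xx}L(x,\lambda)$. Then $e^\top He\to\gamma$. The vector $z$ belongs to the subspace in \eqref{eq:second}, so $z^\top Hz\ge-\eps\|z\|^2=-o(1)$.

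Differentiating the definition of $r$ gives
\[
\dot r=H(e+z)+h'(x)^\top\dot\mu+\sum_{i\in I}\dot\omega_i\nabla g_i(x).
\]
Take the inner product with $e-z=\dot x-2z$. The left-hand side becomes $o(t)O(1/t)=o(1)$. On the right-hand side, $h'(x)(e-z)=o(t)$. Moreover, $\nabla g_i(x)^\top(e-z)$ equals $o(t)$ for $i\in I\cap A_+$ and $-w_i+o(t)$ for $i\in I\cap J$. Since $\dot\lambda=O(1/t)$ and $\dot\omega_i=0$ for $i\notin I$, we obtain
\begin{equation}\label{eq:key}
w^\top(\partial\omega_J)w=e^\top He-z^\top Hz+o(1)\le\gamma+o(1).
\end{equation}

\medskip\noindent\emph{Step 4: the leading term of $\omega_J$.}
All multipliers at $\bar x$ vanish on $J$, so $\omega_J\to0$. Consider a connected component of $\Delta\setminus\Sigma$. If $\omega_J=o(t)$ on it, then $\partial\omega_J\to0$, which contradicts \eqref{eq:key} and $\gamma<0$. Hence
\[
\omega_J(b)=\Omega(b)+o(t^\alpha),\qquad\Omega(t\beta)=t^\alpha a(\beta),\qquad0<\alpha\le1,
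\]
where $a\ge0$ is analytic, subanalytic and not identically zero on the component. We add the zeros of $a$ to $\Sigma$, for each of the finitely many components. The set $\Sigma$ remains closed, subanalytic and nowhere dense.

The field $\Omega$ is a gradient. To see this, put $V(b):=L(x,\lambda)+\omega_J^\top b-f(\bar x)$. Then $V\to0$, and \eqref{eq:small} gives
\[
\nabla V=\omega_J+(\partial x)^\top r+(\partial\mu)^\top h(x)+\sum_{i\in I}(g_i(x)+b_i)\nabla\omega_i=\omega_J+o(t).
\]
Integration along rays yields $V=\Phi+o(t^{1+\alpha})$, where
\[
\Phi(b):=\frac{b^\top\Omega(b)}{1+\alpha}>0.
\]
Termwise differentiation of the series of $V$ now gives $\nabla\Phi=\Omega$. Multiply \eqref{eq:key} by $t^{1-\alpha}$ and pass to the limit. We find
\begin{equation}\label{eq:concave}
(\beta^*)^\top\nabla^2\Phi(\beta)\beta^*\le0\quad\text{for all }\beta\in\Delta\setminus\Sigma.
\end{equation}

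\medskip\noindent\emph{Step 5: the contradiction.}
The point $\beta^*$ may lie in $\Sigma$. However, almost every ray from $\beta^*$ within $\Delta$ meets $\Sigma$ in a null set, and this set is finite because it is subanalytic. So there is $v$ with $\beta^*+sv\in\Delta\setminus\Sigma$ for all $s\in(0,1]$. (If $\Delta$ is a point, then $\Sigma=\emptyset$ and we take $v=0$.) The exponent $\alpha$ is constant on this segment.

Put $\varphi(s):=\Phi(\beta^*+sv)$. The entries of $\beta^*+sv$ are bounded away from zero, and $\Omega\ge0$. Hence, for some constant $K$,
\[
|\varphi'(s)|=|v^\top\Omega|\le K(\beta^*+sv)^\top\Omega=K(1+\alpha)\varphi(s).
\]
So $\log\varphi$ is Lipschitz continuous on $(0,1]$. It follows that $\varphi$ lies between two positive constants and that $\varphi'$ is bounded.

By homogeneity, $\Phi(\tau\beta^*+sv)=\tau^{1+\alpha}\varphi(s/\tau)$. Differentiate twice at $\tau=1$ and use \eqref{eq:concave}:
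\[
\alpha(1+\alpha)\varphi(s)-2\alpha s\varphi'(s)+s^2\varphi''(s)\le0.
\]
Thus $\varphi''(s)\le-\kappa/s^2$ for some $\kappa>0$ and all small $s$. This is incompatible with the boundedness of $\varphi'$. Therefore $\gamma\ge0$, and SSONC holds.

\medskip\noindent\emph{The converse.}
Let SSONC hold, and let $\lambda$ be a multiplier. Suppose that $x=\bar x+s$ is feasible, close to $\bar x$, and satisfies $f(x)<f(\bar x)$. Then $s$ violates the linear system defining $C(\bar x)$ by $O(\|s\|^2)$. By Hoffman's lemma, $s$ is within distance $O(\|s\|^2)$ of $C(\bar x)$. Hence
\[
f(x)-f(\bar x)\ge L(x,\lambda)-L(\bar x,\lambda)=\tfrac12s^\top\nabla^2_{xx}L(\bar x,\lambda)s+O(\|s\|^3)\ge-\sigma\|s\|^3
\]
for some constant $\sigma\ge0$. So $\bar x$ is a local minimizer of $f+\sigma\|\cdot-\bar x\|^3$ on $\F$, and Theorem~\ref{thm:necessity} applies.
\end{proof}

For analytic data satisfying Assumption~\ref{ass:rank}, we have shown that
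\[
\text{SSONC}\iff\text{T-SAKKT2}\ \Longrightarrow\ \tilde S\text{-SAKKT2}\iff\tilde C\text{-SAKKT2}\iff\text{AKKT2}.
\]
Example~\ref{ex:max} shows that the one-way implication is strict.

\subsection{Sharpness}

\begin{example}\label{ex:sharp}
In each problem below the constraints are bounds, and the origin is a KKT point that violates SSONC.

(i) \emph{The exponent $2$ cannot be lowered.} Minimize $x_1x_2^N-x_1^2$ subject to $x_1\ge0$, where $N\ge2$. The point $(b,(2b)^{1/N})$, with $\omega=0$, is an $O(b^{2-1/N})$-point of $\NLP(b)$. It tends to the origin as $b\searrow0$.

(ii) \emph{Smoothness is not enough.} Minimize the $C^\infty$ function
\[
x_1x_2^2-x_1^2+e^{-1/x_2^2}\sin^2(1/x_2)
\]
subject to $x_1\ge0$. The points $(0,1/(j\pi))$ are strict local minimizers, so they satisfy T-SAKKT2 with $\sigma=0$. By a diagonal argument, so does the origin.

(iii) \emph{Generic shifts are not enough.} Minimize
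\[
x_1(1+x_3)+x_2x_3^2-x_2^2+x_3^4
\]
subject to $x_1,x_2\ge0$. Let $b=t\beta$ with $\beta_1>0$. Let $y$ be the minimizer of $b_1y+b_2y^2+y^4$, so that $y\sim-(t\beta_1/4)^{1/3}$. At $(b_1,b_2,y)$ the multipliers are $1+y$ and $y^2-2b_2$, and both are positive for small $t$. These points are strict local minimizers of $\NLP(b)$, and they tend to the origin. So the saddle is detected only by shifts with $\beta_1=0$.
\end{example}

\section{Algorithms that generate T-SAKKT2 points}

We first fix the schedule. Let $\pi^0,\pi^1,\dots$ enumerate the rational vectors of $[0,1]^m$. For $k\ge1$, put
\begin{equation}\label{eq:schedule}
\beta^k:=\pi^j,\quad\text{where $2^j$ is the largest power of $2$ that divides $k$.}
\end{equation}
Choose $t_k\searrow0$ and $\eps_k>0$ with $\eps_k=o(t_k^2)$, and put $b^k:=t_k\beta^k$.

We call $\bar x$ a \emph{persistent point} of $\{x^k\}$ if every neighborhood of $\bar x$ contains arbitrarily long blocks of consecutive iterates. The limit of a convergent sequence is persistent. If $\|x^{k+1}-x^k\|\to0$, then every accumulation point is persistent. We cannot expect a result for all accumulation points with an arbitrary solver, since the solver could return to a saddle whenever $\beta^k=0$.

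\begin{lemma}\label{lem:schedule}
Let $\bar x$ be a persistent point of $\{x^k\}$, and let $\beta\in[0,1]^m$. Then there is a subsequence along which $x^k\to\bar x$, $\beta^k\to\beta$, and $\beta^k$ has the same support as $\beta$.
\end{lemma}

\begin{proof}
Given $\delta>0$, choose $\pi^j$ within distance $\delta$ of $\beta$ and with the same support. By \eqref{eq:schedule}, it occurs in every block of $2^{j+1}$ consecutive indices. Hence there are arbitrarily large $k$ with $\beta^k=\pi^j$ and $\|x^k-\bar x\|\le\delta$. Now let $\delta\searrow0$.
\end{proof}

Algorithm~\ref{alg:general} can be built on any solver that meets the weak stopping test.

\begin{algorithm}[ht]
\caption{Tightening with an arbitrary solver}\label{alg:general}
\begin{algorithmic}[1]
\STATE Set $k:=1$.
\STATE If $\NLP(b^k)$ is feasible, find an $\eps_k$-point $x^k$ of it. Otherwise let $x^k$ be any point.
\STATE Increase $k$ by one and return to Step~2.
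\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:general}
Every persistent point $\bar x$ of a sequence generated by Algorithm~\ref{alg:general} is feasible and satisfies T-SAKKT2. If the data are subanalytic at $\bar x$ and Assumption~\ref{ass:rank} holds, then $\bar x$ satisfies SSONC.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:schedule} with $\beta=0$ shows that $\bar x\in\F$. In Definition~\ref{def:T} it suffices to treat admissible $\beta\in[0,1]^m$, because $t_k$ can be rescaled. Along the subsequence of Lemma~\ref{lem:schedule}, admissibility implies that $\NLP(b^k)$ is eventually feasible. So this subsequence meets Definition~\ref{def:T} with $\sigma=0$. The last assertion follows from Theorem~\ref{thm:main}.
\end{proof}

Tightening does not exclude true solutions. For every strict local minimizer that satisfies MFCQ, the proof of Theorem~\ref{thm:necessity} gives a run of Algorithm~\ref{alg:general} that converges to it.

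\subsection{The penalty and augmented Lagrangian methods}

Here each iteration solves one unconstrained subproblem, and the feasibility of $\NLP(b^k)$ is never tested. Let $q\in\{2,4\}$, and let $\{(\bar\mu^k,\bar\omega^k)\}\subset\R^p\times\R^m_+$ be any bounded sequence of multiplier estimates. Put $v^k(x):=g(x)+b^k+\bar\omega^k/\rho_k$ and
\[
\phi_k(x):=f(x)+\frac{\rho_k}2\Big\|h(x)+\frac{\bar\mu^k}{\rho_k}\Big\|^2+\frac{\rho_k}q\sum_{i=1}^m\max\{0,v_i^k(x)\}^q.
\]
Apart from the shift, $q=2$ gives the classical augmented Lagrangian and $q=4$ gives the one in~\cite{LYFY}. Zero estimates give the corresponding penalty functions. With
\begin{equation}\label{eq:mult}
\mu:=\bar\mu^k+\rho_kh(x),\qquad\omega_i:=\rho_k\max\{0,v_i^k(x)\}^{q-1},
\end{equation}
we have $\nabla\phi_k(x)=\nabla_xL(x,\lambda)$ and
\begin{equation}\label{eq:hess}
\begin{aligned}
\nabla^2\phi_k(x)={}&\nabla^2_{xx}L(x,\lambda)+\rho_kh'(x)^\top h'(x)\\
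&+(q-1)\rho_k\sum_{i:\,v_i^k(x)\ge0}v_i^k(x)^{q-2}\,\nabla g_i(x)\nabla g_i(x)^\top.
\end{aligned}
\end{equation}
For $q=2$ we take \eqref{eq:hess}, with $0^0=1$, as the definition of the Hessian, in the spirit of~\cite{ABMS}.

\begin{algorithm}[ht]
\caption{Tightened penalty and augmented Lagrangian method}\label{alg:al}
\begin{algorithmic}[1]
\STATE Set $k:=1$.
\STATE Choose $\rho_k\ge\eps_k^{1-q}$ and estimates $(\bar\mu^k,\bar\omega^k)$ in a fixed bounded set.
\STATE Find any $x^k$ with $\|\nabla\phi_k(x^k)\|\le\eps_k$ and $\nabla^2\phi_k(x^k)\succeq-\eps_k\mathbb I$.
\STATE Increase $k$ by one and return to Step~2.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:al}
Let $\bar x$ be a feasible persistent point of a sequence generated by Algorithm~\ref{alg:al}, and let Assumption~\ref{ass:rank} hold at $\bar x$. Then $\bar x$ satisfies T-SAKKT2. If the data are subanalytic at $\bar x$, then it satisfies SSONC.
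\end{theorem}

\begin{proof}
Let $\beta\in[0,1]^m$ be admissible, and pass to the subsequence of Lemma~\ref{lem:schedule}. Let $\lambda^k$ be given by \eqref{eq:mult} at $x^k$. We show that $\{\lambda^k\}$ is bounded, by adapting the quasinormality argument of~\cite{AFSS}.

Otherwise, along a further subsequence, $R_k:=\|\lambda^k\|\to\infty$ and $\lambda^k/R_k\to(\hat\mu,\hat\omega)\ne0$. The support $K$ of $\hat\omega\ge0$ lies in $A(\bar x)$, and $h'(\bar x)^\top\hat\mu+g'(\bar x)^\top\hat\omega=0$. This is impossible under MFCQ. Under CRCQ, Lemma~\ref{lem:rank}(ii) for $c:=(h,g_K)$ gives
\begin{equation}\label{eq:dependent}
\hat\mu^\top h(x)+\hat\omega_K^\top g_K(x)=o(\|c(x)\|).
\end{equation}
At feasible points near $\bar x$, this forces $g_K(x)=0$. Since $\beta$ is admissible, it follows that $b^k_i=0$ for $i\in K$.

For $i\in K$ we have $\omega_i^k\to\infty$ and $0<v_i^k(x^k)\to0$. So $\rho_kg_i(x^k)\ge\omega_i^k-\bar\omega_i^k$ for large $k$. Put $a^k:=\rho_kc(x^k)/R_k$. The equality components of $a^k$ converge to $\hat\mu$, and $a_i^k\ge\hat\omega_i/2$ for $i\in K$ and large $k$. Therefore $(\hat\mu,\hat\omega_K)^\top a^k\ge\kappa\|a^k\|>0$ for some $\kappa>0$ and all large $k$. This contradicts \eqref{eq:dependent}.

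Boundedness and \eqref{eq:mult} give
\[
h(x^k)=O(1/\rho_k)=O(\eps_k),\qquad g_i(x^k)+b_i^k\le O\big(\rho_k^{-1/(q-1)}\big)=O(\eps_k).
\]
If $v_i^k(x^k)\ge0$, then also $g_i(x^k)+b_i^k\ge-O(\eps_k)$. So for a tolerance of order $\eps_k$, the set $I$ contains every index in the sum in \eqref{eq:hess}. The last two terms of \eqref{eq:hess} then vanish on the subspace in \eqref{eq:second}. Thus $x^k$ is an $O(\eps_k)$-point of $\NLP(b^k)$, and T-SAKKT2 holds. Theorem~\ref{thm:main} completes the proof.
\end{proof}

\subsection{The barrier method}

We now turn to the setting of Gould and Toint~\cite{GT}. Let $p=0$ and $0<\tau_k\le\eps_k^3$, and define
\[
\psi_k(x):=f(x)-\tau_k\sum_{i=1}^m\log\big(-g_i(x)-b_i^k\big).
\]

\begin{theorem}\label{thm:barrier}
For all large $k$, let $x^k$ lie in the domain of $\psi_k$ and satisfy $\|\nabla\psi_k(x^k)\|\le\eps_k$ and $\nabla^2\psi_k(x^k)\succeq-\eps_k\mathbb I$. Then the conclusions of Theorem~\ref{thm:general} hold for $\{x^k\}$.
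\end{theorem}

\begin{proof}
Put $s_i:=-g_i(x^k)-b_i^k>0$. The $i$th barrier term has gradient $(\tau_k/s_i)\nabla g_i$ and Hessian $(\tau_k/s_i)\nabla^2g_i+(\tau_k/s_i^2)\nabla g_i\nabla g_i^\top$. If $s_i>\eps_k$, both are $O(\eps_k)$ along a convergent subsequence. Set $\omega_i:=0$ for these indices and $\omega_i:=\tau_k/s_i$ for the others. The remaining rank-one terms vanish on the subspace in \eqref{eq:second}. So $x^k$ is an $O(\eps_k)$-point of $\NLP(b^k)$, and the proof of Theorem~\ref{thm:general} applies.
\end{proof}

\subsection{No penalty or barrier family succeeds under MFCQ alone}

One may ask whether a different penalty could remove the rank condition from Assumption~\ref{ass:rank}(b). We show that none can. Let $\zeta:=e^{2\pi\mathrm i/3}$. For $x=(y,z,s)\in\mathbb C\times\R\times\R\cong\R^4$, put $u(x):=y^2(|y|^2+2\mathrm iz)$, and consider the polynomial problem
\begin{equation}\label{eq:trap}
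\begin{aligned}
&\text{minimize}&&f(x)=4s-|y|^4-z^2\\
&\text{subject to}&&g_j(x)=\operatorname{Re}\big(\zeta^ju(x)\big)-s\le0,\quad j=1,2,3.
\end{aligned}
\end{equation}
Rotated constraints of this kind also appear in Anitescu's example of a minimizer that violates the weak condition~\cite{Ani}.

MFCQ holds at every feasible point of \eqref{eq:trap}, because $\partial g_j/\partial s=-1$. The $z$-axis is feasible, and $f=-z^2$ on it. The constraint Hessians vanish at the origin. So the origin is a KKT point with a critical direction of negative curvature for every multiplier.

We call $\Psi_k\colon\R^3\to\R\cup\{+\infty\}$ a \emph{smooth penalty or barrier family} if each $\Psi_k$ is lower semicontinuous and differentiable on its domain, this domain is open, and $\Psi_k$ epi-converges to the indicator function $\iota$ of $\{w\le0\}$. The last condition means that $\liminf\Psi_k(w^k)\ge\iota(w)$ whenever $w^k\to w$, and that every $w\le0$ is the limit of some $w^k$ with $\Psi_k(w^k)\to0$. No convexity, separability or monotonicity is required. The penalty and barrier terms of Sections~4.1 and~4.2 qualify, with any vanishing shifts.

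\begin{theorem}\label{thm:negative}
For problem \eqref{eq:trap} and every smooth penalty or barrier family, the functions $f+\Psi_k\circ g$ have, for all large $k$, local minimizers $x^k$ with $x^k\to0$. Moreover, the origin satisfies T-SAKKT2.
\end{theorem}

\begin{proof}
The map $(u,s)\mapsto w:=(\operatorname{Re}(\zeta^ju)-s)_{j=1}^3$ is a linear isomorphism of $\mathbb C\times\R$ onto $\R^3$. Define $W(w):=4s-|u|$. If $w\le0$, then $s\ge|u|/2$. Hence $W(w)>0$ for every nonzero $w\le0$. The identity
\[
|u(x)|^2-(|y|^4+z^2)^2=z^2(2|y|^4-z^2)
\]
shows that
\begin{equation}\label{eq:lift}
f(x)\ge W(g(x))\quad\text{if }|z|\le|y|^2,\qquad\text{with equality if }z=0.
\end{equation}
Every $w\in\R^3$ equals $g(x)$ for some $x=(y,0,s)$ with $|y|=|u|^{1/4}$. We call such an $x$ a lift of $w$. If $u\ne0$, then the inequality in \eqref{eq:lift} holds on a neighborhood of the lift.

For large $k$, let $w^k$ minimize $W+\Psi_k$ on the closed unit ball. By epi-convergence, the minimal values have upper limit at most $0$. Hence every accumulation point $w$ of $\{w^k\}$ satisfies $W(w)+\iota(w)\le0$. So $w^k\to0$, and $w^k$ is eventually a local minimizer of $W+\Psi_k$. Its coordinate $u$ is nonzero, because the sum of $-|u|$ and a differentiable function has no local minimizer with $u=0$. Let $x^k$ be a lift of $w^k$. Then $x^k\to0$, and for $x$ near $x^k$,
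\[
f(x)+\Psi_k(g(x))\ge(W+\Psi_k)(g(x))\ge(W+\Psi_k)(w^k)=f(x^k)+\Psi_k(g(x^k)).
\]
This proves the first assertion.

Since $W(w+w')\ge W(w)+W(w')$, the point $-b$ minimizes $W$ on $\{w\le-b\}$. If the entries of $b$ are not all equal, then $u\neq0$, and \eqref{eq:lift} shows that a lift of $-b$ is a local minimizer of $\NLP(b)$. Such shifts are dense in $\R^3_+$. Furthermore, an $\eps/2$-point of $\NLP(b')$ is an $\eps$-point of $\NLP(b)$ when $\|b-b'\|\le\eps/2$. By Proposition~\ref{prop:akkt2}, for all $b^k\to0$ and $\eps_k>0$ there are therefore $\eps_k$-points of $\NLP(b^k)$ that tend to the origin.
\end{proof}

\section{Conclusion}

The existing conditions AKKT2, $\tilde C$-SAKKT2 and $\tilde S$-SAKKT2 all say that a point is approached by weak second-order points along one sequence. For analytic problems under Assumption~\ref{ass:rank}, SSONC says that, up to a cubic regularization, this happens along every admissible tightening of the constraints. A fixed schedule of tightenings therefore removes the failure found by Gould and Toint from penalty, barrier and augmented Lagrangian methods, without changing the subproblem solver. Under MFCQ alone, no smooth penalty or barrier family removes it.

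These results are asymptotic. They do not bound how long a method may stay near a saddle before the schedule reaches a shift that detects it, and the hardness of copositivity~\cite{MK} suggests that this time can be exponential in $m$. It would be useful to choose the shifts from the current multiplier estimates, so that only nearly degenerate constraints are tightened. Another open question is whether there is an analogous schedule for semidefinite programming, where the finitely many supports are replaced by a continuum of faces.

\end{document}
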